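# A Short Proof of the Limiting Error of PAC-Bayesian Prediction in Noisy Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Ohannessian and Srebro (2026) determined the worst-case limiting error of the PAC-Bayes rule that minimizes $mH(L_S(Q))+\lambda\,\mathrm{KL}(Q\|\Pi)$, for every $0<\lambda<\infty$. We give a shorter, self-contained proof. The posterior mass of a set is bounded by a ratio of likelihoods, and the mean of a likelihood factors over the sample. Taking this mean over the sample gives the upper bound. Taking the same mean over a suitable prior gives the lower bound. No PAC-Bayes generalization theorem or extreme-value estimate is needed, and the probabilistic arguments are the same for all $\lambda$. We also recover the finite-sample rates. For $\lambda\le1$ the rate needs a side condition, which holds whenever the guarantee is better than chance. An example shows that the unconditional statement is false.

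## 1 Introduction

A learner receives a sample $S$ of $m$ independent labeled examples from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. It holds a prior $\Pi$ over predictors and returns a posterior that trades training error against distance from the prior:

$$
\hat Q_\lambda(S)\in\operatorname*{arg\,min}_{Q:\;L_S(Q)\le 1/2}\; mH(L_S(Q))+\lambda\,\mathrm{KL}(Q\|\Pi). \tag{1}
$$

Here $H$ is the binary entropy and $L_S(Q)$ is the mean training error of a predictor drawn from $Q$.

Restricted to point masses, (1) is essentially two-part-code Minimum Description Length (MDL). Grünwald and Langford (2007) showed that MDL can be inconsistent at $\lambda=1$. Zhu and Srebro (2025) found its exact worst-case limiting error $\ell_\lambda(L^*)$ against a competitor of error $L^*$. The main theorem of Zhu, Ohannessian and Srebro (2026), henceforth ZOS, is that the same function governs (1).

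Theirs is the only earlier proof we know of, and its two halves use different tools. The upper bound combines the PAC-Bayes inequality of McAllester (2003), McDiarmid's inequality, a minimization over the unknown training error, and a derivative estimate for an inverse function. The lower bound searches exponentially many bad predictors for one that fits the sample unusually well. That search differs for $\lambda\le1$ and $\lambda>1$, and the second case uses a concentration theorem for minima of binomials (Zhu, Ohannessian and Srebro, 2025). A further argument then passes from the predictor found to the posterior.

Can one computation give both halves? It can. If $m$ error indicators are independent $\mathrm{Ber}(q)$ variables with sum $k$, then

$$
\mathbb E\Big[\big(\eta^{k}(1-\eta)^{m-k}\big)^{1/\lambda}\Big]=\Big(q\,\eta^{1/\lambda}+(1-q)(1-\eta)^{1/\lambda}\Big)^m. \tag{2}
$$

We use this identity as follows.

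- **Upper bound.** We fix the predictor and apply (2) to the random sample. The right side is a power of an affine function of $q$, so convexity replaces the derivative estimate.
- **Lower bound.** We fix the sample and apply (2) to a random predictor. We choose the prior so that, on a component of inverse-polynomial weight, the errors are exactly independent. No well-fitting predictor has to be found.

Several ingredients have precedents. The Gibbs and empirical Bayes form of (1) is due to ZOS (Section 4), who use it to interpret the rule but not to bound its error. We reprove what we need of it. Bounding a posterior's numerator in mean and its denominator from below goes back to Schwartz (1965). For powers of a likelihood, see Walker and Hjort (2001) and Bhattacharya, Pati and Yang (2019). The moment (2) also underlies the bounds of Catoni (2007). Hard instances with one good predictor and many equally bad ones come from Grünwald and Langford (2007).

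Section 2 fixes notation and Section 3 states the results. Section 4 proves two lemmas, and Section 5 deduces both bounds. Appendix A explains the side condition.

## 2 Formal Setup

For $h:\mathcal X\to\{0,1\}$, let $L_{\mathcal D}(h)$ and $L_S(h)$ be its zero-one errors on $\mathcal D$ and on $S$. Both extend to distributions $Q$ by averaging. Logarithms are base 2, and $0^0=1$. We assume that $(h,x)\mapsto h(x)$ is measurable. Ties in (1) are broken in any measurable way, and the output is arbitrary if (1) has no minimizer of finite value.

Following ZOS, let $\mathcal M(L^*)$ be the set of instances $(\Pi,\mathcal D)$ that admit a competitor $Q^*$ with $L_{\mathcal D}(Q^*)=L^*$ and $\mathrm{KL}(Q^*\|\Pi)\le10$. The per-instance and uniform worst-case limiting errors are

$$
\underline L_\infty(\lambda,L^*)=\sup_{\mathcal M(L^*)}\liminf_{m\to\infty}\mathbb E\,L_{\mathcal D}(\hat Q_\lambda),\qquad
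\overline L_\infty(\lambda,L^*)=\limsup_{m\to\infty}\sup_{\mathcal M(L^*)}\mathbb E\,L_{\mathcal D}(\hat Q_\lambda).
$$

For $p\ge0$, put $\bar H(p)=H(\min\{p,\tfrac12\})$. This function is nondecreasing, concave and zero at $0$, and hence subadditive. For $p\in[0,1]$,

$$
\bar H(p)=\min_{0\le\eta\le1/2}\big[-p\log\eta-(1-p)\log(1-\eta)\big],\quad\text{attained at }\eta=\min\{p,\tfrac12\}. \tag{3}
$$

The only tail bound we use is Hoeffding's (1963): an average of $m$ independent $[0,1]$-valued variables exceeds its mean by more than $d$ with probability at most $e^{-2md^2}$.

## 3 Limiting Errors of the PAC-Bayes Rule

The function introduced by Zhu and Srebro (2025) is

$$
\ell_\lambda(L^*)=\begin{cases}1-2^{-H(L^*)/\lambda},&0<\lambda\le1,\\ U_\lambda^{-1}(H(L^*)),&\lambda>1,\end{cases}
$$

where, for $0\le q\le\frac12$,

$$
U_\lambda(q)=\lambda\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)+H(p),\qquad p=\frac{q^\alpha}{q^\alpha+(1-q)^\alpha},\qquad \alpha=\frac{\lambda}{\lambda-1}. \tag{4}
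$$

**Theorem 3.1 (Agnostic Upper Bound).** Let $\Pi$ and $\mathcal D$ be arbitrary and let $m\ge2$. Let $Q^*$ have $L^*=L_{\mathcal D}(Q^*)<\frac12$ and $K=\mathrm{KL}(Q^*\|\Pi)<\infty$. Put

$$
d=\sqrt{\frac{\ln(m+1)}{2m}},\qquad \varepsilon=\lambda\,\frac{K+2\log(m+1)}{m}+\bar H(d).
$$

(a) If $0<\lambda\le1$ and $\varepsilon<1-H(L^*)$, then

$$
\mathbb E\,L_{\mathcal D}(\hat Q_\lambda)-\ell_\lambda(L^*)\le\frac{\varepsilon}{\lambda}+\frac2{m+1}=O\bigg(\frac Km+\frac1\lambda\sqrt{\frac{\log^3m}{m}}\bigg).
$$

(b) If $\lambda>1$, then

$$
\mathbb E\,L_{\mathcal D}(\hat Q_\lambda)-\ell_\lambda(L^*)\le\frac{2\varepsilon}{1-H(L^*)}+\frac2{m+1}=O\bigg(\frac1{(1-2L^*)^2}\bigg[\lambda\,\frac{K+\log m}{m}+\sqrt{\frac{\log^3m}{m}}\bigg]\bigg).
$$

The implied constants are absolute.

These are the rates in Theorem 3.1 of ZOS, where part (a) is stated without the condition $\varepsilon<1-H(L^*)$. Appendix A shows that it is false in that form. The condition costs little. For fixed $L^*$ and $K$ it holds for all large $m$. When it fails,

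$$
\ell_\lambda(L^*)+\varepsilon/\lambda\;\ge\;1-2^{-(H(L^*)+\varepsilon)/\lambda}\;\ge\;1-2^{-1/\lambda}\;\ge\;\tfrac12 .
$$

So in the excluded case the guarantee would be no better than chance, and (a) holds trivially once $2^{-1/\lambda}$ is added to its right side.

**Theorem 3.2 (Agnostic Lower Bound).** Let $0<\lambda<\infty$, $0<L^*<\frac12$ and $0<L'<\ell_\lambda(L^*)$. Some instance in $\mathcal M(L^*)$ has $\mathbb E\,L_{\mathcal D}(\hat Q_\lambda)\to L'$ as $m\to\infty$.

For $K\le10$, the remainders in Theorem 3.1 vanish uniformly over instances, so $\overline L_\infty\le\ell_\lambda(L^*)$. Theorem 3.2 gives $\underline L_\infty\ge\ell_\lambda(L^*)$. Since $\underline L_\infty\le\overline L_\infty$, the characterization of ZOS follows with no added hypothesis.

**Corollary 3.3.** For all $0<\lambda<\infty$ and $0<L^*<\frac12$,

$$
\underline L_\infty(\lambda,L^*)=\overline L_\infty(\lambda,L^*)=\ell_\lambda(L^*).
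$$

## 4 PAC-Bayes as a Ratio of Likelihoods

From now on $\eta$ ranges over $[0,\frac12]$. For a predictor with $k=mL_S(h)$ training errors, define

$$
W_\eta(h)=\big(\eta^k(1-\eta)^{m-k}\big)^{1/\lambda},\qquad W(h)=\max_\eta W_\eta(h)=2^{-m\bar H(L_S(h))/\lambda},
$$

where the last equality is (3). Let $Z_\eta=\int W_\eta\,d\Pi$, which is continuous in $\eta$, and let $Z=\max_\eta Z_\eta$. Finally, put

$$
\bar J(Q)=m\bar H(L_S(Q))+\lambda\,\mathrm{KL}(Q\|\Pi).
$$

**Lemma 4.1.** For every sample, $\min_Q\bar J(Q)=-\lambda\log Z$. If $Z>2^{-m/\lambda}$, then (1) has a minimizer, and every minimizer satisfies

$$
\hat Q_\lambda(A)\le\frac1Z\int_AW\,d\Pi\qquad\text{for all measurable }A. \tag{5}
$$

*Proof.* Let $dG_\eta=W_\eta\,d\Pi/Z_\eta$. By (3),

$$
\frac{\bar J(Q)}\lambda=\min_\eta\Big[\mathrm{KL}(Q\|\Pi)-\mathbb E_{Q}\log W_\eta\Big]=\min_\eta\Big[\mathrm{KL}(Q\|G_\eta)-\log Z_\eta\Big].
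$$

(If $Z_0=0$, the first bracket is infinite at $\eta=0$, and we omit that value.) The divergence $\mathrm{KL}(Q\|G_\eta)$ is nonnegative and vanishes only at $Q=G_\eta$. Thus $\min\bar J=-\lambda\log Z$, and the minimizers are the $G_\eta$ with $Z_\eta=Z$. These satisfy (5) because $W_\eta\le W$.

The function $\bar J$ equals the objective of (1) when $L_S(Q)\le\frac12$, and is at least $m$ otherwise. If $Z>2^{-m/\lambda}$, its minimum is below $m$, so the two problems have the same minimizers. ∎

The second lemma recognizes $\ell_\lambda$ in the right side of (2). Define

$$
N(q)=\max_\eta\Big[q\,\eta^{1/\lambda}+(1-q)(1-\eta)^{1/\lambda}\Big],\qquad 0\le q\le1.
$$

**Lemma 4.2.** The function $N$ is convex and nonincreasing, with $N(0)=1$ and $N(1)=2^{-1/\lambda}$. For each $t\in[0,1)$ there is a unique $q_t$ with $N(q_t)=2^{-t/\lambda}$. It equals $1-2^{-t/\lambda}$ if $\lambda\le1$, and $U_\lambda^{-1}(t)$ if $\lambda>1$. In particular, $q_{H(L^*)}=\ell_\lambda(L^*)$.

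*Proof.* As a maximum of affine functions with slopes in $[-1,0]$, $N$ is continuous, convex and nonincreasing. Its endpoint values are immediate. Such a function decreases strictly until it reaches its minimum, so $q_t$ exists and is unique.

If $\lambda\le1$, the bracket is convex in $\eta$. It is therefore largest at an endpoint, and $N(q)=\max\{1-q,\,2^{-1/\lambda}\}$.

If $\lambda>1$ and $q\le\frac12$, take $\alpha$ and $p$ from (4) and put $s=q^\alpha+(1-q)^\alpha$. Hölder's inequality bounds the bracket by $s^{1/\alpha}$, with equality at $\eta=p\le\frac12$. Also,

$$
U_\lambda(q)=p\log\frac{p^{\lambda-1}}{q^\lambda}+(1-p)\log\frac{(1-p)^{\lambda-1}}{(1-q)^\lambda}=-(\lambda-1)\log s .
$$

Hence $N=2^{-U_\lambda/\lambda}$ on $[0,\frac12]$. Since $U_\lambda(\frac12)=1$, this interval contains $q_t$. ∎

**Remark.** The last display identifies $U_\lambda$ as the binary Rényi entropy of order $\alpha$, an instance of a known variational formula (see Shayevitz, 2010). In particular, $U_\lambda\to H$ and $\ell_\lambda(L^*)\to L^*$ as $\lambda\to\infty$. Theorem 3.1(b) therefore also gives the consistency result of ZOS for $1\ll\lambda_m\ll m/\log m$.

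## 5 Proofs of the Upper and Lower Bounds

### 5.1 Upper Bound for $0<\lambda<\infty$

*Proof of Theorem 3.1.* Put $t=H(L^*)+\varepsilon$. We may assume $t<1$, since this is the hypothesis in (a) and otherwise (b) is trivial. We apply (5) to $A=\{h:L_{\mathcal D}(h)>q_t\}$.

*The denominator.* By Hoeffding's inequality, the event $\mathcal E=\{L_S(Q^*)\le L^*+d\}$ fails with probability at most $1/(m+1)$. On $\mathcal E$, subadditivity gives

$$
\bar J(Q^*)\le mH(L^*)+m\bar H(d)+\lambda K=mt-2\lambda\log(m+1).
$$

By Lemma 4.1, on $\mathcal E$ we have $Z\ge(m+1)^2\,2^{-mt/\lambda}>2^{-m/\lambda}$, and (5) holds.

*The numerator.* The maximum defining $W(h)$ is attained at one of the $m+1$ values $\eta=\min\{k/m,\frac12\}$, $0\le k\le m$. Bound it by the sum over these values and apply (2). For each fixed $h\in A$, this gives

$$
\mathbb E_S\,W(h)\le(m+1)\,N(L_{\mathcal D}(h))^m\le(m+1)\,2^{-mt/\lambda}.
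$$

By (5) and Fubini's theorem, $\mathbb E[\mathbf 1_{\mathcal E}\,\hat Q_\lambda(A)]\le1/(m+1)$. Since $L_{\mathcal D}(\hat Q_\lambda)\le q_t+\hat Q_\lambda(A)$,

$$
\mathbb E\,L_{\mathcal D}(\hat Q_\lambda)\le q_t+\frac2{m+1}.
$$

*The rates.* Write $\ell=\ell_\lambda(L^*)$. If $\lambda\le1$, then

$$
q_t-\ell=2^{-H(L^*)/\lambda}\big(1-2^{-\varepsilon/\lambda}\big)\le\varepsilon/\lambda .
$$

If $\lambda>1$, we use that $N$ lies below its chord on $[\ell,1]$:

$$
q_t-\ell\le\frac{q_t-\ell}{1-\ell}\le\frac{N(\ell)-N(q_t)}{N(\ell)-N(1)}=\frac{1-2^{-\varepsilon/\lambda}}{1-2^{-(1-H(L^*))/\lambda}}\le\frac{2\varepsilon}{1-H(L^*)}.
$$

The last step uses $x/2\le1-2^{-x}\le x$ on $[0,1]$. The $O(\cdot)$ forms follow from $\bar H(d)\le d\log(e/d)$ and from Pinsker's inequality, which gives $1-H(L^*)\ge(1-2L^*)^2/2$. ∎

### 5.2 Lower Bound for $0<\lambda<\infty$

*Proof of Theorem 3.2.* Let $x$ be uniform on $[0,1)$ and let every label be $0$. The predictor $h_0(x)=\mathbf 1\{x<L^*\}$ has error $L^*$. For $n\ge2$ and $u=(u_0,\dots,u_{n-1})\in[0,1)^n$, define

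$$
h_{n,u}(x)=\mathbf 1\big\{(nx+u_{\lfloor nx\rfloor})\bmod1<L'\big\}.
$$

This predictor cuts $[0,1)$ into $n$ equal cells and errs on a cyclically shifted fraction $L'$ of each. Its error is exactly $L'$. Let $\Pi_n$ be the law of $h_{n,u}$ for uniform $u$, and set

$$
\Pi=\tfrac12\,\delta_{h_0}+\sum_{n\ge2}\frac{\Pi_n}{n(n+1)}.
$$

The instance does not depend on $m$. It lies in $\mathcal M(L^*)$ because $\mathrm{KL}(\delta_{h_0}\|\Pi)\le1$.

Since $L'<\ell_\lambda(L^*)$, Lemma 4.2 gives $N(L')=2^{-t/\lambda}$ for some $t<H(L^*)$. Take $n=m^3$. With probability at least $1-1/m$, the sample points lie in distinct cells. Fix such a sample. Each point has its own shift, so the $m$ error indicators of $h\sim\Pi_n$ are independent $\mathrm{Ber}(L')$ variables. By (2),

$$
Z\ge\frac1{n(n+1)}\max_\eta\int W_\eta\,d\Pi_n=\frac{N(L')^m}{n(n+1)}\ge\frac{2^{-mt/\lambda}}{2m^6}.
$$

For large $m$ this exceeds $2^{-m/\lambda}$, so (5) applies. In particular $\hat Q_\lambda\ll\Pi$, and all its mass outside $h_0$ lies on predictors of error $L'$. Therefore

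$$
\big|L_{\mathcal D}(\hat Q_\lambda)-L'\big|\le\hat Q_\lambda(\{h_0\})\le\frac{W(h_0)}Z\le2m^6\,2^{-m(\bar H(L_S(h_0))-t)/\lambda}.
$$

By the law of large numbers, $\bar H(L_S(h_0))\to H(L^*)>t$ in probability. Hence $L_{\mathcal D}(\hat Q_\lambda)\to L'$ in probability. Errors are bounded, so the expectations converge too. ∎

## 6 Summary

The limiting error of (1) is the solution of $N(q)=2^{-H(L^*)/\lambda}$. At this error level, the mean weight of a bad predictor decays at the same exponential rate as the typical weight of the competitor. No prior can substantially exceed that mean except on rare samples, which is the upper bound. The random-shift prior attains it up to a polynomial factor, which is the lower bound.

Section 5 uses no property of the rule other than (5). This bears on the question of ZOS whether the upper bound extends to the profile posterior. If the noise level is profiled over $[0,\frac12]$, that posterior is proportional to $W\,d\Pi$. It satisfies (5) because $\int W\,d\Pi\ge Z$, so all results of Section 3 hold for it. If the noise level ranges over $[0,1]$, as in ZOS, the upper bound fails. A prior uniform on a predictor and its negation is then never updated, and its error $\frac12$ exceeds $\ell_\lambda(L^*)$ for $\lambda\ge1$.

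## Appendix A: The Side Condition for $\lambda\le1$

This example is not used in the proofs above. It shows that Theorem 3.1(a), with an absolute constant, fails if its side condition is dropped.

Take $\lambda=1$, an even $m$, and an odd $n>m$. Let $x$ be uniform on $\{1,\dots,n\}$, with all labels $0$. Put prior mass $\frac12$ on a predictor $h_0$ that errs on exactly $(n-1)/2$ points. Spread the rest uniformly over the set $B$ of predictors that are correct on exactly $m/2$ points. The competitor $\delta_{h_0}$ has $K=1$ and $L^*=\frac12-\frac1{2n}$. On every sample, some member of $B$ is correct on the first $m/2$ examples. The class is finite, so (1) always has a minimizer.

Suppose that the sample points are distinct and $L_S(h_0)>\frac12$. Every member of $B$ then has training error at least $\frac12$. The constraint in (1) forces $\hat Q_1(\{h_0\})=0$, so $L_{\mathcal D}(\hat Q_1)=1-\frac m{2n}$. On all other samples the error is at least $L^*$.

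As $n\to\infty$, the probability of the first case tends to $\Pr[\mathrm{Bin}(m,\frac12)>m/2]\ge\frac14$. Consequently,

$$
\liminf_{n\to\infty}\mathbb E\,L_{\mathcal D}(\hat Q_1)\ge\tfrac58\qquad\text{for every even }m.
$$

Since $\ell_1(L^*)<\frac12$, the unconditional statement would bound this expectation by $\frac12+O\big(\sqrt{\log^3m/m}\big)$ uniformly in $n$, which is impossible for large $m$. The example lets $L^*$ approach $\frac12$ as $m$ grows, so it does not affect Corollary 3.3.
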